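# Potentials from Angular Momentum: A Short Proof of the Representation Theorem for Divergence-Free Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemann Tensor Neural Networks rest on a representation theorem: on a flat manifold, each divergence-free symmetric tensor (DFST) is the double divergence of a potential with Riemann-like symmetries. We give a short proof. The potential is written down from primitives of the momentum and angular momentum currents, and it is checked by the product rule. The theorem as originally stated lacks a topological hypothesis and fails, for example, on a torus. We show that our hypothesis is necessary, so a single argument covers every flat manifold on which the theorem is true.

## 1 Introduction

**Divergence-Free Symmetric Tensors.** The balance of mass and momentum in a continuum can be written as $\nabla^aS_{ab}=0$ for a symmetric space-time tensor $S$. Jnini, Breschi and Vella (2025) build this equation into a neural architecture, the Riemann Tensor Neural Network (RTNN). The network produces a tensor $K$ with Riemann-like symmetries and returns $S_{ab}=\nabla^c\nabla^dK_{acbd}$. Their main result, Theorem 2.1, asserts that every DFST on a flat manifold has this form.

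**The Role of Topology.** Their proof solves $\Delta L_{ab}=S_{ab}$ and then uses $\nabla^aL_{ab}=0$. Commuting derivatives shows only that $\nabla^aL_{ab}$ is harmonic, and this gap cannot be closed in general. On a flat torus the identity matrix is a DFST, whereas every double divergence has mean zero. The unrestricted statement is therefore false. We prove it on exactly the manifolds where it holds.

**Our Contributions.**

1. **A Short Proof.** We define the potential by one formula and verify it in two lines (Appendix A.1). The argument is the same in every dimension and on every admissible flat manifold.
2. **Full Generality.** We prove that the hypothesis is necessary. Where it fails, the same argument identifies the DFSTs that still have a potential.
3. **Consequences for Networks.** We deduce universal approximation and a closed formula on star-shaped domains. We also record that on a box $n(n-1)/2$ network outputs suffice.

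### 1.1 Related works

**Stress Functions and Differential Complexes.** Our contribution is the proof; the corrected statement is not new. In dimensions two and three the potentials are the stress functions of Airy (1863), Maxwell (1870) and Beltrami (1892). Gurtin (1963) showed that a stress in dimension three has a Beltrami potential exactly when it exerts no net force or moment on closed surfaces; see also Carlson (1966). On $\mathbb R^n$ the theorem follows from the generalized Poincaré lemma of Dubois-Violette and Henneaux (2002). General topology is treated through the Calabi complex and its adjoint (Khavkine, 2017) or through the Bernstein–Gelfand–Gelfand (BGG) construction (Arnold and Hu, 2021).

**Explicit Potentials.** Reading a stress function as a moment is classical for the Airy function, and moments are used in higher dimensions by Baranyai (2022). Christiansen, Hu and Sande (2020) combine de Rham primitives with multiplication by the position vector to obtain explicit potentials in dimensions two and three. Čap and Hu (2023) give a general construction. Our formula has the same ingredients as that of Christiansen, Hu and Sande. We replace their BGG derivation by a direct check.

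**The Elementary Proof.** The simplest earlier proof we know in all dimensions is outlined by Wald (1984, Chapter 4, Problem 5). With its usual completion it has three stages:

1. Take a primitive of each column of $S$.
2. Antisymmetrize that primitive, show that the result is again conserved, and take a second primitive.
3. Undo the antisymmetrization by a three-term permutation identity, and rearrange the result into a Riemann-like tensor.

We use the same number of primitives, but all of them are primitives of currents read directly from $S$. There is no nested integration, and the inversion in the third stage is not needed. The reason is that the error in our formula is antisymmetric, so the symmetrization that $K$ requires anyway removes it.

## 2 Background and Theory

**Notation (Preliminaries).** Throughout, $M$ is a connected flat manifold of dimension $n\ge2$, and fields are smooth unless stated otherwise. We compute in connected charts where the metric $g$ is constant, with coordinate vector fields $e_b$. Indices are moved with $g$ and repeated indices are summed. In such a chart $\nabla=\partial$ and $\partial^cx_d=\delta^c_d$.

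For a tensor $U_{acbd}$ that is antisymmetric in $(a,c)$ and in $(b,d)$, put

$$\Phi(U)_{ab}=\nabla^c\nabla^dU_{acbd},\qquad U^*_{acbd}=U_{bdac}.$$

Such a tensor is *Riemann-like* if $U^*=U$. A *potential* of $S$ is a Riemann-like $K$ with $\Phi(K)=S$.

A *current* is a vector field $J$ with $\nabla^aJ_a=0$. A *primitive* of $J$ is an antisymmetric tensor $F$ with $\nabla^cF_{ac}=J_a$.

**Momentum and Angular Momentum.** A *rigid motion* is a vector field $\xi$, defined on a connected open subset of $M$, for which $\nabla^a\xi^b$ is antisymmetric. In a chart, the rigid motions have as a basis the translations $e_b$ and the rotations $x_de_b-x_be_d$ with $b<d$. Near any point $p$, a rigid motion is determined by the vector $\xi(p)$ and the antisymmetric tensor $\nabla\xi(p)$, and both can be chosen freely.

If $S$ is a DFST, then $(S\xi)_a=S_{ab}\xi^b$ is a current, because

$$\nabla^a(S_{ab}\xi^b)=(\nabla^aS_{ab})\xi^b+S_{ab}\nabla^a\xi^b \tag{1}$$

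and both terms vanish. Translations give the momentum currents, and rotations give the angular momentum currents.

**Proposed Approach.** At each point $p$, we take the primitive of the angular momentum current *about $p$* and evaluate it *at $p$*. Up to sign and symmetrization, this is the potential.

### 2.1 Constructing Potentials on a Flat Manifold

Rigid motions need not extend to all of $M$, so we state the hypothesis for local ones.

**Definition 2.1 (Poincaré Property).** A *family* assigns to each rigid motion a tensor field on its domain, linearly and compatibly with restriction. We say that $M$ has *property (P)* if every family of currents has a family of primitives.

If $M$ is a domain in $\mathbb R^n$, a family is just a list of $n(n+1)/2$ fields, one for each basic rigid motion. Property (P) then says that **every current has a primitive**, which in the language of forms is $H^{n-1}_{\mathrm{dR}}(M)=0$. This holds on all contractible domains, and on others such as a solid torus. For $\mathbb R^n$ and all other star-shaped domains we include the proof (Lemma A.2).

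**Theorem 2.2 (Representation of DFSTs).** *Suppose that $M$ has property (P).*

1. *The DFSTs on $M$ are exactly the tensors $S_{ab}=\nabla^c\nabla^dK_{acbd}$ with $K$ Riemann-like.*
2. *Let $\omega_1,\dots,\omega_m$, where $m=n(n-1)/2$, be a fixed (that is, parallel) basis of 2-forms. Put $T^{(i,j)}=\omega_i\otimes\omega_j+\omega_j\otimes\omega_i$. Then for each DFST $S$ there are smooth functions $c_{ij}$ with*

$$S_{ab}=\sum_{1\le i\le j\le m}T^{(i,j)}_{acbd}\,\nabla^c\nabla^dc_{ij}. \tag{2}$$

*Proof.* See Appendix A.1. ∎

These are the two assertions of Theorem 2.1 of Jnini et al. (2025).

### 2.2 Necessity of the Hypothesis

**Theorem 2.3 (Sharpness).** *Let $M$ be any connected flat manifold.*

1. *A DFST $S$ has a potential if and only if the family $\xi\mapsto S\xi$ has a family of primitives.*
2. *If every DFST on $M$ has a potential, then $M$ has property (P).*

*Proof.* See Appendix A.2. ∎

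**Remark 2.4.** The obstruction already occurs on the shell $1/2<|x|<2$ in $\mathbb R^n$. Let $S_{ab}=x_1x_ax_b/|x|^{n+2}$. This is a DFST, since $\partial^a(x_af)=0$ whenever $f$ is homogeneous of degree $-n$. The flux of $Se_1$ through the unit sphere is the integral of $x_1^2$, which is positive. A current with a primitive has zero flux, by Stokes' theorem. Hence $S$ has no potential, and it is not even a uniform limit of tensors that have one.

### 2.3 Universal Approximation

An RTNN is a field $S_\theta$ of the form (2) whose coefficients $c_{ij}$ are the outputs of a multilayer perceptron. By Remark 2.4, the approximation theorem of Jnini et al. (2025, Theorem 2.4) also needs a hypothesis on the domain.

**Corollary 2.5 (Approximation by RTNNs).** *Fix a non-polynomial $C^2$ activation and a compact set $\Omega\subset\mathbb R^n$. Assume one of the following:*

- *(a) $S$ is a smooth DFST on a domain that contains $\Omega$ and has property (P).*
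- *(b) $\Omega$ is convex with nonempty interior, and $S$ is continuous on $\Omega$ and a $C^1$ DFST in its interior.*

*Then $S$ is a uniform limit of RTNNs on $\Omega$.*

*Proof.* See Appendix A.4. ∎

## 3 Methodology and Applications

The results of this section are not used in the proofs of the theorems.

### 3.1 A Closed Formula on Star-Shaped Domains

Let $M\subset\mathbb R^n$ be star-shaped about the origin. Inserting the primitives of Lemma A.2 into formula (5) of the proof gives

$$K_{acbd}=x_cx_dL_{ab}-x_ax_dL_{cb}-x_cx_bL_{ad}+x_ax_bL_{cd},\qquad L(x)=\int_0^1t^{n-2}(1-t)\,S(tx)\,dt.$$

The momentum terms contribute the weight $t^{n-2}$, and the angular momentum term contributes $-t^{n-1}$. The result is already Riemann-like. For $n=3$ it corresponds to the operator $\mathscr P_2$ of Christiansen, Hu and Sande (2020, Theorem 1).

### 3.2 Pedagogic Example: Rectangular Domains

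On a box, one-variable integration gives more. The following is the $n$-dimensional form of the classical reduction to Maxwell's stress functions; see Pommaret (2015) for parametrizations with few potentials.

**Proposition 3.1.** *Let $M\subset\mathbb R^n$ be a product of open intervals, and let the $\omega_i$ be the forms $dx^p\wedge dx^q$ with $p<q$. Then (2) holds with $c_{ij}=0$ for $i\ne j$.*

*Proof.* We suspend the summation convention. For $\omega=dx^p\wedge dx^q$, the tensor $A^{pq}\varphi=\Phi(\varphi\,\omega\otimes\omega)$ is a DFST. Its only nonzero entries are $\partial_q^2\varphi$ at $(p,p)$, $\partial_p^2\varphi$ at $(q,q)$, and $-\partial_p\partial_q\varphi$ at $(p,q)$ and $(q,p)$.

For each $p<q$, solve $-\partial_p\partial_q\varphi=S_{pq}$ by integration and subtract $A^{pq}\varphi$ from $S$. The remainder $R$ is a diagonal DFST, so $R_{pp}$ does not depend on $x_p$.

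For each $p$, choose $q\ne p$ and integrate $R_{pp}$ twice in $x_q$ from a fixed base value. The result $\psi$ does not depend on $x_p$, so the only nonzero entry of $A^{pq}\psi$ is $R_{pp}$. These $n$ tensors sum to $R$. ∎

On a box in $3+1$ dimensions, 6 scalar functions therefore suffice in place of 21.

## 4 Discussion and Conclusion

Once the momentum and angular momentum currents have primitives, the representation theorem follows from the product rule and one symmetrization. On $\mathbb R^n$ this removes the nesting and the algebraic inversion from a proof that was already short. On general flat manifolds it gives the exact range of the theorem without differential complexes or representation theory.

**Limitations and Future Work.** We impose no boundary conditions on the potential and prove no norm estimates; for Sobolev bounds see Čap and Hu (2023). Where (P) fails, as on a torus or around a cavity, a complete architecture needs additional fields that carry the missing fluxes. We have not tested such an architecture, or the reduced one of Section 3.2.

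## A Proofs

### A.1 Proof of Theorem 2.2

**Proof Outline.** We first check that a tensor with a potential is a DFST. For the converse we write down a tensor $U$ such that $\Phi(U)-S$ is antisymmetric, and then symmetrize $U$.

**Step 1: Potentials give DFSTs.** Derivatives commute, so

$$\Phi(U^*)=\Phi(U)^\top. \tag{3}$$

Hence $\Phi(K)$ is symmetric when $K$ is Riemann-like. It is divergence-free because $\partial^a\partial^c$ is symmetric in $(a,c)$ while $K_{acbd}$ is antisymmetric in $(a,c)$.

**Step 2: DFSTs have potentials.** Let $S$ be a DFST. By (1) and (P), the currents $S\xi$ have a family of primitives $F(\xi)$. Put $P_{acb}=F_{ac}(e_b)$ and $Q_{acbd}=F_{ac}(x_de_b-x_be_d)$, so that

$$\partial^cP_{acb}=S_{ab},\qquad \partial^cQ_{acbd}=x_dS_{ab}-x_bS_{ad}. \tag{4}$$

Define

$$\boxed{\,U_{acbd}=x_dP_{acb}-x_bP_{acd}-Q_{acbd}.\,} \tag{5}$$

This is antisymmetric in $(a,c)$ and in $(b,d)$. It is also a tensor independent of the chart. Indeed, by linearity, $U_{acbd}(p)$ is the value at $p$ of $-F_{ac}(\xi)$, where $\xi$ is the rigid motion with $\xi(p)=0$ and $\nabla_w\xi=g(w,e_d)e_b-g(w,e_b)e_d$.

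Apply $\partial^c$ to (5). The terms containing $x$ cancel by (4), which leaves

$$\partial^cU_{acbd}=P_{adb}-P_{abd}. \tag{6}$$

Applying $\partial^d$ gives

$$\Phi(U)_{ab}=S_{ab}-\partial^dP_{abd}. \tag{7}$$

The last term is antisymmetric in $(a,b)$, so $S$ is the symmetric part of $\Phi(U)$. By (3), the Riemann-like tensor $K=\tfrac12(U+U^*)$ satisfies $\Phi(K)=S$.

**Step 3: Scalar coefficients.** Expand each antisymmetric pair of $U$ in the given basis, so that $U=\sum_{i,j}u_{ij}\,\omega_i\otimes\omega_j$ with smooth $u_{ij}$. Then $K=\tfrac12\sum_{i,j}u_{ij}T^{(i,j)}$. The tensors $T^{(i,j)}=T^{(j,i)}$ are parallel, so (2) holds with $c_{ii}=\tfrac12u_{ii}$ and $c_{ij}=\tfrac12(u_{ij}+u_{ji})$ for $i<j$. ∎

**Remark A.1.** The same symmetrization also shortens Wald's route. Suppose that $M$ has a parallel frame and that every current has a primitive, as on $S^1\times\mathbb R^2$. Choose $P$ as in (4). For fixed $b,d$, the right side of (6) has divergence $S_{bd}-S_{db}=0$. Taking primitives for $b<d$ defines a tensor $U$ that satisfies (6), and the proof ends as before.

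### A.2 Proof of Theorem 2.3

**Part 1.** Step 2 above used only a family of primitives for the currents $S\xi$, so this condition is sufficient. Conversely, let $K$ be a potential of $S$, and put

$$F_{ac}(\xi)=\xi^b\,\nabla^dK_{acbd}-(\nabla^d\xi^b)K_{adbc}.$$

The first term is antisymmetric in $(a,c)$. So is the second, because $K_{cdba}=K_{abdc}$ and $\nabla^d\xi^b$ is antisymmetric. Since $\nabla\nabla\xi=0$,

$$\nabla^cF_{ac}(\xi)=S_{ab}\xi^b+(\nabla^c\xi^b)\nabla^dK_{acbd}-(\nabla^d\xi^b)\nabla^cK_{adbc}=S_{ab}\xi^b.$$

**Part 2.** We use the symmetrization of Belinfante (1940). Let $J$ be a family of currents. The value of $J(\xi)$ at $p$ is linear in $\xi(p)$ and $\nabla\xi(p)$, so

$$J_a(\xi)=N_{ab}\xi^b+\Sigma_{abd}\nabla^d\xi^b$$

for unique tensors $N$ and $\Sigma$, with $\Sigma$ antisymmetric in its last two indices. Evaluating on translations and rotations shows that both are smooth. Set

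$$B_{acb}=\Sigma_{abc}+\Sigma_{cab}+\Sigma_{bac},\qquad S_{ab}=N_{ab}-\nabla^cB_{acb}.$$

Then $B_{acb}$ is antisymmetric in $(a,c)$, and $B_{acb}-\Sigma_{abc}$ is symmetric in $(b,c)$. Thus $B_{acb}\nabla^c\xi^b=\Sigma_{abc}\nabla^c\xi^b$, and

$$J_a(\xi)=S_{ab}\xi^b+\nabla^c(B_{acb}\xi^b). \tag{8}$$

The left side and the last term are currents, so $S\xi$ is a current for every rigid motion $\xi$. Since $\xi(p)$ and the antisymmetric tensor $\nabla\xi(p)$ are arbitrary, (1) shows that $S$ is a DFST.

By assumption $S$ has a potential, so Part 1 gives a family of primitives $F(\xi)$ of $S\xi$. By (8), $F_{ac}(\xi)+B_{acb}\xi^b$ is a family of primitives of $J$. ∎

### A.3 Primitives on Star-Shaped Domains

The following is the classical Poincaré lemma in the one degree we need.

**Lemma A.2.** *A domain in $\mathbb R^n$, $n\ge2$, that is star-shaped about the origin has property (P).*

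*Proof.* Given a current $J$, put

$$I_a(x)=\int_0^1t^{n-2}J_a(tx)\,dt,\qquad F_{ac}=x_cI_a-x_aI_c.$$

Differentiation under the integral gives $\partial^cI_c=0$. Therefore

$$\partial^cF_{ac}=(n-1)I_a+x_c\partial^cI_a=\int_0^1\frac{d}{dt}\bigl(t^{n-1}J_a(tx)\bigr)\,dt=J_a(x).\qquad∎$$

### A.4 Proof of Corollary 2.5

We use the following case of Theorem 4.1 of Pinkus (1999). If $\sigma\in C^2(\mathbb R)$ is not a polynomial, then any function in $C^2(\mathbb R^n)$ can be approximated by linear combinations of the functions $\sigma(w\cdot x+\beta)$, uniformly on a given compact set together with all derivatives of order at most two.

**Case (a).** Take the functions $c_{ij}$ from Theorem 2.2. Extend them to $\mathbb R^n$ using a cutoff equal to one near $\Omega$, and approximate them as above. Formula (2) is a fixed linear combination of second derivatives, so the resulting RTNNs converge to $S$ uniformly on $\Omega$.

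**Case (b).** Place the origin in the interior of $\Omega$. For $0<\lambda<1$, the field $S(\lambda x)$ is a $C^1$ DFST on a neighborhood of $\Omega$, and it tends to $S$ uniformly on $\Omega$ as $\lambda\to1$. Mollifying it at a small scale gives a smooth DFST on a convex open neighborhood of $\Omega$, with arbitrarily small further error. Lemma A.2 and case (a) finish the proof. ∎
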